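# Value Initialization Reverses Benign Overfitting for Transformers in Vision: Trapping, Escape, and a Sharp Sample Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

For a two-layer Transformer trained on one signal token and several noise tokens, benign overfitting is known to be governed by $N\cdot\mathrm{SNR}^2$, where $N$ is the sample size and SNR is the signal-to-noise ratio. That theory initializes the value matrix at a vanishing scale. We show that its conclusion is reversed at the ordinary scale, where the initial output has order one. There the test loss vanishes with high probability if and only if $\mathrm{SNR}^2=o(\log N)$. Very weak signals are learned from a number of samples independent of their strength. For very strong signals, with probability tending to $1/4$, the model fits the training set and misclassifies almost every test point. We also find the crossover between the two scales. For weak signals, the sample complexity is $\mathrm{SNR}^{-2/\max\{1,\theta\}+o(1)}$, where $\theta$ is an explicit multiple of the product of the query and value initialization variances. The cause is that softmax traps individual samples on their signal token, and the escape times have a power-law tail of index $1/\theta$.

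## 1 Introduction

Vision Transformers (Dosovitskiy et al., 2021) can fit their training data and still predict well. Jiang et al. (2024) explained this *benign overfitting* for a softmax self-attention layer followed by a linear layer. They proved that gradient descent reaches a small test loss when $N\cdot\mathrm{SNR}^2$ is large, and a constant test loss when it is small. In their account, signal and noise race to build up value, and attention follows the winner.

This race needs an even start. Attention moves much faster than the values do, and their condition on the value matrix makes all initial values $\widetilde O(d_h^{-1/4})$, where $d_h$ is the query dimension. The condition is presented as a requirement for successful training. We ask a different question about it: *is the threshold $N\cdot\mathrm{SNR}^2\asymp1$ a property of the Transformer, or of this initialization?*

It is a property of the initialization. Training succeeds at larger scales too, but the random initial values then decide which token each sample is fitted with. Our contributions are as follows:

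- We determine when overfitting is benign at the ordinary value scale. The condition is an *upper* bound on the signal strength, $\mathrm{SNR}^2=o(\log N)$. Far above it, the test error tends to $0$, $1/2$ or $1$ with probabilities $1/4$, $1/2$ and $1/4$.
- For weak signals, we prove matching benign and harmful results at intermediate scales. The quantity $N\cdot\mathrm{SNR}^2$ is replaced by $N^{\max\{1,\theta\}}\cdot\mathrm{SNR}^2$.
- We analyze gradient descent when different samples attend to different kinds of tokens. The analysis allows any fixed noise variances, so no noise token has to dominate the others.

## 2 Related Work

**Benign overfitting in attention models.** The study of benign overfitting spread from linear regression (Bartlett et al., 2020) to convolutional networks (Cao et al., 2022; Kou et al., 2023) and then to attention. The closest work is Jiang et al. (2024), whose model we use. Zhang et al. (2025) add label noise and report the same criterion $N\cdot\mathrm{SNR}^2$. Zhang et al. (2026) extend its benign side to adversarial training, again with a vanishing value initialization. Magen et al. (2024) show, for a single-head model, that a sufficiently large SNR is necessary and sufficient for benign overfitting. Sakamoto and Sato (2024) study token selection with a fixed value head. To our knowledge, neither a reversed SNR condition nor a continuously varying sample exponent has been established for attention.

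**Initialization and optimization of attention.** Large initialization is usually associated with lazy training or memorization (Chizat et al., 2019; Mehta et al., 2021). Shang et al. (2024) show that the output scale affects benign overfitting in convolutional networks. The tendency of softmax to select single tokens is studied by Tarzanagh et al. (2023) and Varre et al. (2026). Vashisht and Ramaswamy (2026) observe that factorizing queries and keys rescales their learning rate, and that attention scores grow quadratically in the values before saturation. Both effects enter our analysis. Slow escape from a saturated softmax appears in policy gradient methods (Mei et al., 2020). The passage from random barriers to power-law waiting times is the idea of the trap model of Bouchaud (1992).

## 3 Problem Setup

**Notations.** All limits are taken as $d\to\infty$. The number of tokens $M\ge2$ and the constants $s_2,\dots,s_M>0$ are fixed, and the other parameters may depend on $d$. We write $\bar s=(\sum_{j\ge2}s_j^{-1})^{-1}$. Unmarked norms are Euclidean or operator norms, and $\widetilde O,\widetilde\Theta$ hide logarithmic factors.

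**Definition 3.1 (Data Generation Model).** Fix orthogonal vectors $\mu_+,\mu_-\in\mathbb R^d$ of common norm $\|\mu\|$, and let $\Pi$ project onto their orthogonal complement. A sample $(X,y)\sim\mathcal D$, with $X=(x_1,\dots,x_M)^\top$, is drawn as follows:

1. The label $y$ is uniform on $\{\pm1\}$, and the signal token is $x_1=\mu_y$.
2. The noise tokens $x_j\sim\mathcal N(0,s_j\sigma_p^2\Pi)$, $j\ge2$, are independent of each other and of $y$.

Set $\mathrm{SNR}=\|\mu\|/(\sigma_p\sqrt d)$. The distribution of Jiang et al. (2024) is the case $s_2=25M$ and $s_3=\dots=s_M=1$.

**Two-layer Transformer.** With softmax $\varphi$, matrices $W_Q,W_K\in\mathbb R^{d\times d_h}$ and $W_V\in\mathbb R^{d\times d_v}$, and a fixed unit vector $w_O$, the model is

$$f(X)=\frac1M\sum_{l=1}^M\varphi\big(x_l^\top W_QW_K^\top X^\top\big)XW_Vw_O .$$

**Training algorithm.** The initial entries are independent, with law $\mathcal N(0,\sigma_h^2)$ in $W_Q,W_K$ and $\mathcal N(0,\sigma_V^2)$ in $W_V$. Given $N$ independent samples, all three matrices follow gradient descent with step $\eta$ on

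$$L_S=\frac1N\sum_{n=1}^N\ell\big(y_nf(X_n)\big),\qquad \ell(z)=\log(1+e^{-z}).$$

Let $T$ be the first iteration with $L_S\le\epsilon$. At time $T$ we measure the test loss $L_{\mathcal D}=\mathbb E\,\ell(yf(X))$ and the test error $\mathrm{Err}=\mathbb P(yf(X)\le0)$. Note that $\mathrm{Err}\le L_{\mathcal D}/\log2$.

## 4 Main Results

**Condition 4.1.** Let $R=\max\{\|\mu\|,\sigma_p\sqrt d\}$ and $P=N\max\{\mathrm{SNR}^2,\mathrm{SNR}^{-2}\}\log d$. For a sufficiently large absolute constant $C_0$, suppose that:

1. $P^{C_0}\le d_h\le d$.
2. $\eta\le R^{-2}d_h^{-1}$.
3. $(\log d)^{-3}\le\sigma_h^2R^2\sqrt{d_h}\le(\log d)^{-1}$.
4. $0<\sigma_V=O(1/R)$.
5. $d^{-1}\le\epsilon=o(1/N)$.

Items 1 and 5 follow from the dimension conditions of Jiang et al. (2024) when $\epsilon\le P^{-C_0}$. Item 2 asks for a smaller step than theirs. Item 3 contains their query and key scale for failure probability $1/d$. The essential change is item 4, where they require $\sigma_V=\widetilde O(R^{-1}d_h^{-1/4})$.

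Under Condition 4.1, $T$ is finite with probability $1-o(1)$ (Lemma C.1), so the training set is fitted in every case below. We begin with $\sigma_V=\Theta(1/R)$. When $\sigma_p=1$ and $\mathrm{SNR}\le1$, this is the usual scale $d^{-1/2}$.

**Theorem 4.1 (Reversal at the Ordinary Scale).** Under Condition 4.1, let $N\to\infty$ and $\sigma_V=\Theta(1/R)$.

1. If $\mathrm{SNR}^2=o(\log N)$, then $L_{\mathcal D}\to0$ in probability.
2. If $\mathrm{SNR}^2=\Omega(\log N)$, then $\mathrm{Err}\ge1/2-o(1)$ with probability bounded away from zero.
3. If $\mathrm{SNR}^2/\log N\to\infty$, then $\mathrm{Err}$ converges in distribution to the law with masses $1/4,\,1/2,\,1/4$ at $0,\,1/2,\,1$.

The intermediate scales are described by

$$\theta=2\bar s\cdot\sigma_h^2d_h\|\mu\|^2\cdot\sigma_V^2\sigma_p^2d .$$

**Theorem 4.2 (Benign Overfitting).** Suppose Condition 4.1 holds.

1. If $\theta=\Omega(1)$, $N\cdot\mathrm{SNR}^2\to\infty$ and $\mathrm{SNR}^2=o(\log N)$, then $L_{\mathcal D}\to0$ in probability.
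2. If $N\cdot\mathrm{SNR}^2\log d\to0$, then for each $\gamma>0$ there is $c>0$ such that $L_{\mathcal D}=o(1)$ with probability at least
$$1-2\exp\big(-cN\cdot\mathrm{SNR}^{(2+\gamma)/\theta}\big)-o(1).$$

Part 2 lies entirely in the range that is harmful under small initialization, and it allows fixed $N$. If $\theta\ge\log(1/\mathrm{SNR})$, as happens at the ordinary scale, then $O(\log(1/\delta))$ samples give success probability $1-\delta-o(1)$. The next theorem shows that the exponent is sharp.

**Theorem 4.3 (Harmful Overfitting).** Under Condition 4.1, suppose $\log(1/\mathrm{SNR})/\log\log d\to\infty$. Fix $\theta_0\ge1$ and $\gamma\in(0,2)$. If $\theta\le\theta_0$ and $N\le\mathrm{SNR}^{-(2-\gamma)/\theta_0}$, then $L_{\mathcal D}\to\log2$ in probability.

For example, let $\theta>0$ be fixed, let $d$ be polynomial in $N$, and let $\mathrm{SNR}^2=N^{-b}$ with $0<b\ne1$. Theorems 4.2 and 4.3 give, in probability,

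$$L_{\mathcal D}\longrightarrow\begin{cases}0,& b<\max\{1,\theta\},\\ \log2,& b>\max\{1,\theta\}.\end{cases}$$

**Comparison with other results.** First, for $\mathrm{SNR}\le1$ the initialization of Jiang et al. (2024) has $\theta=\widetilde O(\mathrm{SNR}^2)$. Their sample exponent survives up to $\theta=1$ and improves at every larger $\theta$. Second, this change occurs at $\sigma_V=\widetilde\Theta(\|\mu\|^{-1}d_h^{-1/4})$, where the initial output still tends to zero. A small initial output therefore does not justify ignoring the initialization. Third, the failure in Theorem 4.1 is one of classification, and it occurs with clean labels and a strong, noiseless signal.

## 5 Proof Sketch

This section is informal, and the complete proofs are in the appendix. We scale the data so that $\sigma_p^2d=1$ and write $\rho=\mathrm{SNR}^2$.

### 5.1 Reduction to scalar dynamics

The first difficulty is that samples no longer follow a common trajectory. We avoid following them by using a value vector that gives every training token the same margin. Its loss does not depend on the attention, so convexity yields convergence for any sequence of attention patterns. This also bounds the distance traveled by $W_Q$ and $W_K$. Values and attention logits then reduce to explicit scalar sums.

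### 5.2 The barrier created by softmax

The second difficulty is to decide whether a sample can memorize its noise. Take $M=2$ and a weak signal. Suppose the value $V$ of the noise token, multiplied by the label, starts at $-u<0$. Attention leaves this token, and its value recovers only in proportion to the attention it still receives.

The slowest query is that of the signal token. Its logit $a$ for the noise token obeys $\mathrm da\approx kV\,\mathrm dV$ with $k=2\sigma_h^2d_h\rho$. Before $V$ reaches zero, the attention therefore falls to about $e^{-ku^2/2}$, and escape takes time about $k^{-1/2}e^{ku^2/2}$.

Meanwhile the sample raises the signal value at rate about $\rho$. If $\rho e^{ku^2/2}\gg1$, it never escapes. It must then be fitted through the signal, and this teaches the model the whole class.

### 5.3 Counting trapped samples

Since $u$ has a Gaussian tail, $e^{ku^2/2}$ has a power-law tail of index $1/\theta$. A sum of $N$ copies has size $N^{\max\{1,\theta\}+o(1)}$, which gives the new threshold.

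A strong signal can fall into the same trap. If $\rho\gg\log N$ and its initial value has the wrong sign, it ranks below every noise token in its class. Attention leaves it before the sign is corrected. Fresh noise queries still attend almost uniformly, so the wrong sign controls the test prediction.

## 6 Conclusion

In this Transformer, the value initialization determines both the exponent and the direction of the signal-to-noise condition for benign overfitting. The results are asymptotic, and we have not tested them experimentally. They use clean labels, a large polynomial width, and the fast attention dynamics of the model of Jiang et al. (2024). At intermediate scales they leave open the window $1/\log d\lesssim N\cdot\mathrm{SNR}^2\lesssim1$. Theorem 4.3 concerns the test loss and makes no claim about the test error.

# Appendix

## A Basic Calculation

### A.1 Notations

Divide the data by $\sigma_p\sqrt d$, multiply the three matrices by this number, and multiply $\eta$ by its square. This preserves all outputs, Condition 4.1 and $\theta$, so we assume $\sigma_p^2d=1$. Put

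$$\rho=s_1=\mathrm{SNR}^2,\quad \Lambda=\log d,\quad \nu=\sigma_V,\quad\kappa=2\sigma_h^2d_h,\quad k_l=\kappa s_l,\quad k=k_1 .$$

Then $\theta=\bar sk\nu^2$.

We write $X\preceq Y$ if $X\le P^CY$ for large $d$, with $C$ an absolute constant independent of $C_0$. Finitely many such factors occur, and we choose $C_0$ so that each is at most $d_h^{1/20}$. Condition 4.1 gives $\eta\le1/d_h$ and $\sqrt{d_h}\preceq\kappa,k_l\le\sqrt{d_h}$. Other constants may depend on all fixed parameters. The $o(1)$ terms are uniform over samples, tokens and times $t\le T$.

Let $v=W_Vw_O$ and $S_y=\{n:y_n=y\}$. As in Jiang et al. (2024), we track the weights through their action on tokens:

$$V_{nj}=y_n\langle v,x_{nj}\rangle,\qquad A_{nlj}=x_{nl}^\top W_QW_K^\top x_{nj},\qquad (p_{nlj})_j=\varphi\big((A_{nlj})_j\big).$$

The signal value $V_y=y\langle v,\mu_y\rangle$ equals $V_{n1}$ for every $n\in S_y$. Define

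$$F_{nl}=\sum_jp_{nlj}V_{nj},\qquad F_n=\frac1M\sum_lF_{nl}=y_nf(X_n),\qquad D_{nj}=V_{y_n}-V_{nj},$$

$$r_{nlj}=p_{nlj}(V_{nj}-F_{nl}),\qquad \bar h=\frac\eta{NM},\qquad h_n=\frac{\bar h}{1+e^{F_n}} .$$

### A.2 Update rules

Let $\Delta$ denote the change in one step. The chain rule gives

$$\Delta v=\sum_{n,l,j}h_ny_np_{nlj}x_{nj},\quad \Delta W_Q=GW_K,\quad\Delta W_K=G^\top W_Q,\quad G=\sum_{n,l,j}h_nr_{nlj}x_{nl}x_{nj}^\top. \tag{1}$$

We introduce variables that start at zero and are driven by the actual trajectory. For $j\ge2$,

$$\Delta\tau_n=h_n,\qquad\Delta m_{nl}=h_np_{nl1},\qquad\Delta w_{nlj}=s_jh_np_{nlj},$$

$$\Delta a_{nlj}=k_l(V_{nj}-F_{nl})\Delta w_{nlj},\qquad\Delta\phi_{nl}=k_l(V_{y_n}-F_{nl})\Delta m_{nl}. \tag{2}$$

Set $w_{nj}=\sum_lw_{nlj}$ and $z_y=\rho\sum_{n\in S_y}\sum_lm_{nl}$. Set $a_{nl1}=\rho\phi_{nl}$ for $l\ge2$, and $a_{n11}=\rho\sum_{n'\in S_{y_n}}\phi_{n'1}$. Since $\sum_jr_{nlj}=0$,

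$$\phi_{nl}=-\sum_{j\ge2}a_{nlj}/s_j,\qquad\text{and hence}\qquad\max_{j\ge2}a_{nlj}\ge-\bar s\phi_{nl}. \tag{3}$$

## B Concentration Inequalities

Let $E$ have columns $\mu_\pm/\sqrt\rho$ and $x_{nj}/\sqrt{s_j}$ for $j\ge2$. Let $\Gamma=E^\top E$, and let $\mathcal E$ be the column space of $E$. Write $Q,K$ for the projections of $W_Q,W_K$ onto $\mathcal E$, expressed in an orthonormal basis of $\mathcal E$.

**Lemma B.1 (Initialization).** There are independent standard normal variables $Z_\pm,Z_{nj}$, independent of the data, such that with probability $1-o(1)$:

1. $\|\Gamma-I\|\preceq d^{-1/2}$.
2. Initially, $\|QQ^\top-\frac\kappa2I\|$, $\|KK^\top-\frac\kappa2I\|$ and $\|QK^\top\|$ are $\preceq1$, and $A_{nlj}=O(\Lambda^{-1/2})$.
3. $\|W_Q(0)\|\le3\sigma_h\sqrt d$ and $\|v(0)\|\le2\nu\sqrt d$.
4. All the variables $Z$ are $O(\sqrt\Lambda)$, $V_y(0)=\nu\sqrt\rho Z_y$, and $|V_{nj}(0)-\nu\sqrt{s_j}Z_{nj}|\preceq\nu d^{-1/2}$ for $j\ge2$.

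*Proof.* Consider independent standard Gaussian vectors in $\mathbb R^q$, with $q\ge\Lambda$. By Bernstein's inequality, each inner product or squared norm is within $C\sqrt{q\Lambda}$ of its mean with probability $1-d^{-2}$. Apply this with $q=d-2$ and with $q=d_h$, take a union bound, and bound each operator norm by the dimension times the largest entry. This proves 1 and 2. Item 3 is the standard Gaussian norm bound.

For 4, take the coordinates of $v(0)/\nu$ along the orthonormal columns of $E\Gamma^{-1/2}$, multiplied by the corresponding labels. Item 1 bounds the error. There is no error for the signals, because they are orthogonal to all other columns of $E$. ∎

We work on this event from now on. Fix $0<\zeta\le1/(10M)$. Call sample $n$ **$u$-favorable** if $D_{nj}(0)\in[u,(1+\zeta)u]$ for every $j\ge2$.

**Lemma B.2 (Favorable Samples).** Let $u\ge\nu\sqrt{2\bar s}$. Given $Z_\pm$, there are $N$ independent events, each of probability at least

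$$\pi(u)=c\exp\left(-\frac{\big((1+2\zeta/3)u+|V_y(0)|\big)^2}{2\bar s\nu^2}\right),$$

such that, on the event of Lemma B.1, the $n$-th implies that $n\in S_y$ and that $n$ is $u$-favorable.

*Proof.* Require $y_n=y$ and $V_y(0)-\nu\sqrt{s_j}Z_{nj}\in[(1+\zeta/3)u,(1+2\zeta/3)u]$ for all $j\ge2$. Each $Z_{nj}$ must lie in an interval whose length is bounded below. Multiply the minimum Gaussian densities on these intervals. The error in Lemma B.1(4) is $o(u)$. ∎

## C Convergence and Population Loss

**Lemma C.1 (Convergence and Reduction).** We have $T\preceq1/(\eta\epsilon)$ and $\min_nF_n(T)\to\infty$. For $t\le T$:

1. $\tau_n\preceq1$, $|V_{nj}|\preceq1$, and $|a_{nlj}|,|\phi_{nl}|\preceq\sqrt\kappa$.
2. $V_y=V_y(0)+z_y$, $\ |V_{nj}-V_{nj}(0)-w_{nj}|\preceq d^{-1/2}$ for $j\ge2$, and $A_{nlj}=a_{nlj}+o(1)$.
3. One step changes $\tau,m,w,z$ by $\preceq d_h^{-1}$, and changes $a,\phi$ by $\preceq d_h^{-1/2}$.
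4. The displacements of $v,W_Q,W_K$ have their columns in $\mathcal E$ and have norm $\preceq1$.

In particular, $V_y$ is nondecreasing, and the value error in item 2 is $o(k^{-1/2})$.

*Proof.* By (1), only the components in $\mathcal E$ move or affect training. We restrict $v$ and $G$ to $\mathcal E$ and write $L_t$ for the training loss at time $t$.

*Step 1: values.* We use a comparison argument as in Ji and Telgarsky (2020). Since $\Gamma$ is close to $I$, there is $\bar v\in\mathcal E$ with $\|\bar v\|\preceq1$ and $y_n\langle\bar v,x_{nj}\rangle=\log(4/\epsilon)$ for all $n,j$. Its loss is at most $\epsilon/4$ under every attention pattern. With attention fixed, the loss is convex in $v$. Also $\eta\|\nabla_vL_t\|^2\le L_t$, because $|\ell'|\le\min\{1,\ell\}$ and $\eta\max\|x_{nj}\|^2\le1$. Hence, for $t<T$,

$$\Delta\|v-\bar v\|^2\le-2\eta(L_t-\epsilon/4)+\eta L_t\le-\eta L_t/2 .$$

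It follows that $\|v\|\preceq1$ and $\sum_{t<T}\eta L_t\preceq1$. This bounds $T$, $\tau_n$ and $V_{nj}$, proves item 3, and gives $\|G\|\le1$. The inequality $\ell(F_n(T))\le N\epsilon=o(1)$ gives $F_n(T)\to\infty$.

Write $v-v(0)=E\beta$. Up to label signs, the entries of $\beta$ are $z_y/\sqrt\rho$ and $w_{nj}/\sqrt{s_j}$. Since $E^\top(v-v(0))=\Gamma\beta$ and $\|\beta\|\preceq1$, the value formulas follow.

*Step 2: path length.* Assume inductively that the eigenvalues of $QQ^\top$ and $KK^\top$ lie in $[\kappa/4,\kappa]$ at all times before $t$. On the segments between consecutive iterates we then have $\|Q\|,\|K\|\le2\sqrt\kappa$. There each logit has gradient of norm $\preceq\sqrt\kappa$ and Hessian of norm $\preceq1$. So the Hessian of the loss in $(v,Q,K)$ has norm $\preceq\kappa$, which is at most $1/\eta$. For $s<t$, the descent inequality gives

$$L_s-L_{s+1}\ge\frac{\|G_sK_s\|_F^2}{2\eta}\ge\frac{\kappa\|G_s\|_F^2}{8\eta}.$$

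Use $1-x\le-\log x$ for all terms but the last, and bound the last by $1$. This gives $\sum_{s<t}(L_s-L_{s+1})/L_s\le1+\log(L_0/\epsilon)\preceq1$. By Cauchy–Schwarz,

$$\Sigma:=\sum_{s<t}\|G_s\|_F\le\Big(\sum_{s<t}\eta L_s\Big)^{1/2}\Big(\sum_{s<t}\frac{\|G_s\|_F^2}{\eta L_s}\Big)^{1/2}\preceq\kappa^{-1/2}.$$

Together with (1), this proves item 4.

*Step 3: logits.* For $W=QK^\top$,

$$\Delta W=GKK^\top+QQ^\top G+GW^\top G,\qquad \Delta(QQ^\top)=GW^\top+WG^\top+GKK^\top G^\top .$$

The first identity gives $\|W\|\le\|W(0)\|+3\kappa\Sigma\preceq\sqrt\kappa$. The second gives $\|QQ^\top-\frac\kappa2I\|\preceq1+\sqrt\kappa\Sigma+\kappa\Sigma^2\preceq1$ at time $t$. The same holds for $K$, which closes the induction. With $H=\sum_{s<t}G_s$, the first identity now yields

$$\|W-W(0)-\kappa H\|\preceq\Sigma+\sqrt\kappa\,\Sigma^2\preceq\kappa^{-1/2}.$$

By (1) and (2), $\kappa H=EBE^\top$. Here $B$ has entry $a_{nlj}/\sqrt{s_ls_j}$ at the token pair $(x_{nl},x_{nj})$ and is zero elsewhere. Thus $\|B\|\le2\kappa\Sigma\preceq\sqrt\kappa$, which with (3) completes item 1. Finally, $\|\Gamma B\Gamma-B\|\preceq\sqrt{\kappa/d}$, and the initial logits are $o(1)$. This proves the logit formula. ∎

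**Lemma C.2 (Population Loss).** With probability $1-o(1)$ over training, the following implications hold at time $T$.

1. If $V_y\to\infty$, the test loss on class $y$ tends to $0$.
2. If $V_y\to0$ and $\nu\to0$, it tends to $\log2$.
3. If $\nu=\Theta(1/R)$ and $V_y/\nu\to-\infty$, the test error on class $y$ tends to $1$.

*Proof.* Let $\xi$ be a noise token of a fresh sample. With probability $1-o(1)$, its projection onto $\mathcal E$ has norm $\preceq d^{-1/2}$, its initial query and key have norm $O(\sqrt\kappa)$, and the initial logits of the sample are $o(1)$. By Lemma C.1(4), its query and key move by $\preceq d^{-1/2}$. All queries and keys have norm $\preceq\sqrt\kappa$, so these movements change logits by $o(1)$.

The remaining change in the row of $\xi$ is $\xi^\top W_Q(0)(W_K(T)-W_K(0))^\top\mu_y$. Given the training run, it is a centered Gaussian with standard deviation $\preceq\|W_Q(0)\|/\sqrt d\le3\sigma_h\le3d_h^{-1/4}$. Thus all fresh noise queries attend uniformly up to $o(1)$. By Markov's inequality, for all but an $o(1)$ fraction of training runs, this holds with conditional probability $1-o(1)$.

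Consequently $yf(X)=\bar pV_y+\omega$, where $\bar p\in[0,1]$ and $\bar p\ge1/(3M)$ with conditional probability $1-o(1)$. Here $|\omega|\le\max_{j\ge2}|\langle v,x_j\rangle|$, a maximum of centered Gaussians with standard deviations $O(\nu+d_h^{-2/5})$.

For item 1, use $\ell(z)\le e^{-z}$ when $\bar p\ge1/(3M)$, and $\ell(yf)\le1+|\omega|$ with Cauchy–Schwarz otherwise. Item 2 follows because $\ell$ is Lipschitz. In item 3, $\omega=O(\nu)$ in probability, so the negative signal term dominates. ∎

## D Benign Overfitting

By Lemma C.2, it suffices to show that $V_y(T)\to\infty$ for both classes. We drop the indices $n$ and $y$ when they are fixed. We use the identity

$$F_l-V_j=D_j-\sum_{i\ge2}p_{li}D_i. \tag{4}$$

**Lemma D.1 (Balanced Gaps).** Suppose $p_{l1}\ge1/M-o(1)$, and all $D_j$, $j\ge2$, lie in $[(1-2\zeta)D,(1+2\zeta)D]$ for some $D>0$. Then $F_l\le V_y$ and $F_l-V_j\ge D_j/(2M)$.

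*Proof.* Apply (4) and $(1-\frac1M)\frac{1+2\zeta}{1-2\zeta}\le1-\frac{0.55}M$. ∎

### D.1 Many favorable samples

**Lemma D.2.** Suppose $S_y$ contains $n_0$ samples that are $u$-favorable, with $u=\Omega(k^{-1/2})$ and $\rho n_0\to\infty$. Then $V_y(T)\to\infty$.

*Proof.* Suppose $V_y(T)\le J$ for a constant $J$. We show by induction that each of these samples satisfies

$$w_j\le\zeta z,\qquad a_{lj}\le0\le a_{l1}\qquad(l,j\ge2).$$

By Lemma C.1, $D_j=D_j(0)+z-w_j+o(u)$. So Lemma D.1 applies to every row $l\ge2$ with $D=u+z$, and (2) preserves the signs of the logits.

All gaps are positive, so $F_n\le J$ and $h_n\ge\bar h/(1+e^J)$. Therefore

$$\Delta z\ge\frac{\rho n_0\bar h}{2M(1+e^J)},\qquad\Delta w_j\le Ms_j\bar h\le\zeta\Delta z$$

for large $d$. This closes the induction. It also gives $F_n(T)\le J$, contradicting Lemma C.1. ∎

**Proof of Theorem 4.2(1).** The assumptions force $N\to\infty$. Take $u=\nu\sqrt{2\bar s}=\sqrt{2\theta/k}$, so that $\pi(u)\ge c\exp(-C\rho Z_y^2)$. Along subsequences with $\rho\le1$, given $Z_y$, a positive fraction of the samples are favorable. Along subsequences with $1\le\rho=o(\log N)$, at least $N^{1-o(1)}$ are. In both cases $\rho n_0\to\infty$ in probability, and Lemma D.2 applies. ∎

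### D.2 The ordinary scale

**Proof of Theorem 4.1(1).** Here $\theta\to\infty$. By Theorem 4.2(1) and a subsequence argument, we may assume $N\rho=O(1)$. Then $\rho\to0$ and $\nu=\Theta(1)$.

We first control the shared logit $a_{11}$ of class $y$. Let $B_n=1+\max_j|V_{nj}(0)|$, so that $\sum_nB_n=O(N)$ with probability $1-o(1)$. All values of sample $n$ stay above $-B_n$. Hence $F_{n1}-V_y\le MF_n+MB_n$. Since $x/(1+e^x)\le1$,

$$-\Delta a_{11}=k\rho\sum_{n\in S_y}h_np_{n11}(F_{n1}-V_y)\le2Mk\rho\bar h\sum_nB_n\le C_1k\bar h. \tag{5}$$

Fix $J$, and then a constant $u$ that is large in terms of $J$ and $C_1$. By Lemma B.2, $S_y$ contains a $u$-favorable sample with probability $1-o(1)$. Suppose $V_y(T)\le J$. We show by induction that this sample satisfies $w_j\le\zeta u$ and $a_{lj}\le a_{l1}$ for all $l$ and all $j\ge2$.

Under this hypothesis, Lemma D.1 gives $F_l\le V_y\le J$ and $F_l-V_j\ge u/(4M)$. So the logit inequalities persist in rows $l\ge2$. In row $1$, if $a_{1j}<a_{11}-1$, one step cannot reverse the order. Otherwise $p_{1j}\ge1/(3M)$, and

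$$-\Delta a_{1j}\ge\frac{ks_j\bar h\,u}{12M^2(1+e^J)}\ge C_1k\bar h ,$$

so (5) preserves the order. Finally, summing (2) gives $w_{lj}\le4M|a_{lj}|/(k_lu)\preceq\kappa^{-1/2}$. This closes the induction and gives $F_n(T)\le J$, a contradiction. ∎

### D.3 Trapping of a single sample

For $j\ge2$, put $b_{nlj}=e^{-a_{nlj}}$.

**Lemma D.3 (Weak Signal).** If $N\rho\Lambda\to0$, then for all samples, all rows and all $j\ge2$, we have $a_{lj}\ge-\Lambda$, $|\phi_l|\le\Lambda/\bar s$ and $a_{l1}=o(1)$. Moreover,

$$p_{lj}=(1+o(1))\frac{p_{l1}}{b_{lj}},\qquad\Delta b_{lj}=(1+o(1))\,k_ls_j(F_l-V_j)\Delta m_l. \tag{6}$$

*Proof.* Assume inductively that $|a_{nl1}|\le1$ at all earlier times. Then $p_{lj}\le Ce^{a_{lj}}$, and (3) gives $p_{l1}\le Ce^{\bar s\phi_l}$. By (2) and Lemma C.1, the increments of both $e^{-a_{lj}}$ and $e^{-\bar s\phi_l}$ are $\preceq\kappa h_n$. Both quantities are therefore $\preceq\kappa$, and in particular at most $d$.

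This gives $a_{lj}\ge-\Lambda$ and $\phi_l\ge-\Lambda/\bar s$, and (3) gives $\phi_l\le\Lambda/\bar s$. Thus $|a_{nl1}|\le N\rho\Lambda/\bar s=o(1)$, which closes the induction. Formula (6) follows from Lemma C.1(2) and $\Delta b_{lj}=-(1+o(1))b_{lj}\Delta a_{lj}$. ∎

**Lemma D.4 (Trapping).** Suppose $N\rho\Lambda\to0$, and $S_y$ contains a $u$-favorable sample with $(1-3\zeta)ku^2/2\ge\log(1/\rho)$. Then $V_y(T)\to\infty$.

*Proof.* Note that $ku^2\to\infty$ and $k_l\ge k$. We prove by induction that, for this sample and all $j\ge2$, we have $w_j\le(1-\zeta)u$ and every $a_{lj}$ is nonincreasing. Under this hypothesis,

$$p_{l1}\ge\frac1M-o(1),\qquad\frac{\zeta u+z}2\le D_j\le2u+z. \tag{7}$$

*Stage I: attention saturates.* Let $\tau_0=\zeta u/(M\max_{j\ge2}s_j)$. While $\tau\le\tau_0$ we have $w_j\le\zeta u$, so Lemma D.1 gives $F_l-V_j\ge D_j/(2M)$. Once $\tau>\tau_0$, formula (6) and monotonicity give $b_{lj}\ge cku^2\to\infty$. Then $p_{l1}=1-o(1)$, and (4) and (7) give

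$$F_l-V_j=(1-o(1))D_j\qquad(\tau>\tau_0). \tag{8}$$

In both periods the logits keep decreasing, and $\Delta b_{lj}=\Theta(k_lhD_j)$. It follows that $b_{lj}\ge cb_{1j}$. Also $z\ge\rho m_1\ge c\rho\tau$, so $\Delta b_{1j}\ge ck\rho\tau\Delta\tau$. Summing, and using $k\rho\sum_th^2=o(1)$, we obtain

$$b_{lj}\ge cb_{1j}\ge c'k\rho\tau^2. \tag{9}$$

*Stage II: the barrier builds.* Suppose $w_j$ first exceeds $(1-2\zeta)u$ at time $t_1$. Steps that start with $\zeta u<w_j\le(1-2\zeta)u$ satisfy (8) and $D_j\ge(1-o(1))(u-w_j)$. All other steps also decrease $a_{lj}$. By (2), at time $t_1$,

$$-\sum_l\frac{a_{lj}}{k_l}\ge(1-o(1))\int_{\zeta u+o(u)}^{(1-2\zeta)u}(u-w)\,\mathrm dw\ge(1-3\zeta)\frac{u^2}2 .$$

By Lemma D.3, the rows $l\ge2$ contribute $O(\rho\Lambda/k)=o(1/k)$ to the left side. Hence $b_{1j}(t_1)\ge(1-o(1))/\rho$.

*Stage III: the remaining growth is summable.* After $t_1$, (9) gives $b_{lj}\ge c(\rho^{-1}+k\rho\tau^2)$. By (6), the further increase of $w_j$ is at most

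$$C\int_0^\infty\frac{\mathrm d\tau}{\rho^{-1}+k\rho\tau^2}+C\rho\bar h=O(k^{-1/2})=o(u).$$

Thus $w_j\le(1-2\zeta)u+o(u)$, which closes the induction. By (7), $V_y(T)\ge F_n(T)\to\infty$. ∎

**Proof of Theorem 4.2(2).** Choose $\zeta$ with $(1+\zeta)^2/(1-3\zeta)\le1+\gamma/2$. Put

$$x=\max\Big\{1,\frac{\log(1/\rho)}{(1-3\zeta)\theta}\Big\},\qquad u=\nu\sqrt{2\bar sx}.$$

Then $ku^2/2=\theta x$, so Lemma D.4 applies to any $u$-favorable sample. Since $|V_y(0)|=O(\nu\sqrt{\rho\Lambda})=o(u)$, Lemma B.2 gives

$$\pi(u)\ge ce^{-(1+\zeta)^2x}\ge c'\rho^{(1+\gamma/2)/\theta}.$$

For each class, none of the $N$ events in Lemma B.2 occurs with probability at most $\exp(-c'N\rho^{(1+\gamma/2)/\theta})$. A union bound and Lemma C.2 finish the proof. ∎

## E Harmful Overfitting

### E.1 Rejection of a strong signal

**Lemma E.1.** Suppose $V_y(0)=-U$ with $U\ge1/\Lambda$, and $V_{nj}(0)\ge-U/5$ for all $n\in S_y$ and $j\ge2$. Then $V_y(T)\le-U/2$.

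*Proof.* By Lemma C.1, the noise values of this class stay above $-U/4$. Assume that $V_y\le-U/2$ at all earlier times. Then $\phi_{nl}\le0$, so (3) gives $a_{nl1}\le0\le\max_{j\ge2}a_{nlj}$. Hence $p_{nl1}\le2/3$ and $F_{nl}-V_y\ge U/12$ at those times.

Summing (2) yields $m_{nl}\le12|\phi_{nl}|/(k_lU)\preceq\kappa^{-1/2}$. Thus $z_y\preceq\kappa^{-1/2}$, and in particular $z_y\le U/2$. This closes the induction. ∎

**Proof of Theorem 4.1(2) and (3).** Here $\rho\to\infty$ and $\nu\sqrt\rho=\Theta(1)$. With probability $1-o(1)$, all initial noise values are $O(\nu\sqrt{\log N})$.

If $\rho=\Omega(\log N)$, Lemma E.1 therefore applies whenever $Z_y$ is below a fixed negative constant. Lemma C.2(3) then gives test error $1-o(1)$ on class $y$. This proves part 2.

If $\rho/\log N\to\infty$, then with probability $1-o(1)$ we have $|V_y(0)|\ge1/\Lambda$, and all initial noise values are $o(|V_y(0)|)$. When $Z_y<0$, Lemmas E.1 and C.2 give error $1-o(1)$ on class $y$. When $Z_y>0$, every sample in $S_y$ is $u$-favorable with $u=V_y(0)/(1+\zeta/2)$, and Lemmas D.2 and C.2 give error $o(1)$. The signs of $Z_+$ and $Z_-$ are independent and uniform, which proves part 3. ∎

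### E.2 Escape from a weak signal

Assume the hypotheses of Theorem 4.3. They imply $N\rho\Lambda\to0$, so Lemma D.3 applies.

Put $\lambda=\log(1/\rho)$ and $U=C\sqrt{\lambda/k}$. Since $\nu^2\le\theta_0/(\bar sk)$ and $N\le1/\rho$, we can choose $C$ so that, with probability $1-o(1)$,

$$\nu\sqrt{s_j}|Z_{nj}|\le U/3\ \text{ for all } n \text{ and } j\ge2,\qquad |V_y(0)|\le\tfrac12k^{-1/2}.$$

All values then stay above $-U$. Define $u_n=\min_{j\ge2}(-\nu\sqrt{s_j}Z_{nj})_+$.

**Lemma E.2 (Escape).** If $|V_y|\le k^{-1/2}$ at all times before $t$, then for every $n\in S_y$ and every $l$,

$$m_{nl}(t)\le C\Lambda U\exp\big(ku_n^2/2+o(\lambda)\big).$$

*Proof.* Let $\delta=o(1)$ bound the relative errors in (6). For $i\ge2$, define

$$\psi_{li}=b_{li}/s_i+(1+\delta)(\phi_l+\Lambda/\bar s).$$

By Lemma D.3, $\psi_{li}\ge b_{li}/s_i>0$. Initially $\psi_{li}\le\psi_0:=C\Lambda$. Since $F_l+U$ and $V_i+U$ are nonnegative, (6) gives

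$$\Delta b_{li}/s_i\le k_l\big[(1+\delta)(F_l+U)-(1-\delta)(V_i+U)\big]\Delta m_l .$$

Adding $(1+\delta)\Delta\phi_l$ cancels $F_l$. Using $V_y+U\le2U$, we get

$$\Delta\psi_{li}\le(1-\delta)k_l(D_i+5\delta U)\Delta m_l. \tag{10}$$

*The signal row.* Let $j$ attain the minimum defining $u_n$, and abbreviate $\psi=\psi_{1j}$ and $w=w_{1j}$. Put $\tilde u=u_n+2k^{-1/2}+5\delta U$. Then $\tilde u\le U$ and $k\tilde u^2=ku_n^2+o(\lambda)$.

By Lemma C.1, $D_j+5\delta U\le\tilde u-w$. By (6), $\Delta w\ge(1-\delta)\Delta m_1/\psi$. Hence (10) gives

$$\Delta\log\psi\le\Delta\psi/\psi\le k(\tilde u-w)_+\Delta w .$$

The right side sums to at most $k\tilde u^2/2+k\tilde u\max\Delta w=k\tilde u^2/2+o(1)$. Therefore $\psi\le\bar\psi:=2\psi_0e^{k\tilde u^2/2}$, and so $w\ge m_1/(2\bar\psi)$.

Once $m_1\ge4\bar\psi U$, we have $w\ge2U$, and (10) gives $\Delta\psi\le-kU\Delta m_1/2$. Since $0<\psi\le\bar\psi$, the further increase of $m_1$ is at most $2\bar\psi/(kU)\le\bar\psi U$. Allowing for one step of overshoot, $m_1\le6\bar\psi U$.

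*The other rows.* Let $\tau_*=(6+3/\bar s)\bar\psi U$. If $\tau(t)\le2\tau_*$, then $m_l\le\tau$ already gives the claim.

Otherwise, consider the first time with $\tau\ge\tau_*$. Since $\sum_{i\ge2}w_{1i}/s_i=\tau-m_1$, some token $i$ has $w_{1i}\ge3U$ from then on. At all times before $t$ we have $D_i+5\delta U\le U-w_{1i}$. Summing (10) for this token yields

$$0<\psi_{li}\le\psi_0+2k_lU\tau_*-k_lU(m_l-2\tau_*).$$

Thus $m_l\le4\tau_*+\psi_0/(k_lU)=O(\bar\psi U)$, as claimed. ∎

**Proof of Theorem 4.3.** Let $Y_n=e^{ku_n^2/2}$. For $u\ge0$, independence gives

$$\mathbb P(u_n>u)\le\prod_{j\ge2}e^{-u^2/(2s_j\nu^2)}=e^{-ku^2/(2\theta)}.$$

So $\mathbb P(Y_n>x)\le x^{-1/\theta_0}$ for $x\ge1$. Take $\alpha=(1-\gamma/8)/\theta_0<1$. Then $\mathbb EY_n^\alpha=O(1)$, and subadditivity gives $\mathbb E(\sum_nY_n)^\alpha=O(N)$. By Markov's inequality and $N\le\rho^{-(1-\gamma/2)/\theta_0}$,

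$$\mathbb P\Big(\sum_nY_n>\rho^{-(1-\gamma/8)}\Big)\le CN\rho^{(1-\gamma/8)^2/\theta_0}\le C\rho^{\gamma/(4\theta_0)}\to0 .$$

Work on the complementary event, and assume $|V_y|\le k^{-1/2}$ at all earlier times. Since $\Lambda=\rho^{-o(1)}$, Lemma E.2 gives

$$z_y\le k^{-1/2}\rho^{1-o(1)}\sum_nY_n\le k^{-1/2}\rho^{\gamma/8-o(1)}=o(k^{-1/2}).$$

By induction, $|V_y(T)|\le k^{-1/2}\to0$ for both classes. Also $\nu=O(k^{-1/2})\to0$. Lemma C.2(2) now gives $L_{\mathcal D}\to\log2$. ∎
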